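# A short convergence proof for a continuous action-set learning automaton under a sign condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Beigy and Meybodi that the mean of their Gaussian learning automaton converges with probability 1 to the optimal action. The reinforcement lies in $[0,1]$, and the standard deviations satisfy $\sum\sigma_n^3=\infty$ and $\sum\sigma_n^4<\infty$. The penalty function has bounded first and second derivatives, and its derivative is negative to the left of the optimum and positive to the right. This sign condition is the one used in the original proof. We show that the weaker formula printed for it is not sufficient. Our proof consists of one Taylor estimate, the convergence of one square-summable martingale series, and a backward induction. It needs no Lyapunov function, no supermartingale construction and no theorem on stochastic approximation.

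*Keywords:* Learning automata; Continuous action set; Stochastic approximation; Almost sure convergence

## 1. Introduction

A base station in a cellular network shares its channels between new calls and calls handed off from neighboring cells. A *call admission algorithm* protects the handoff calls by reserving some capacity for them. The best amount to reserve depends on the traffic, so it must be learned when the traffic is unknown. A *continuous action-set learning automaton* (CALA) learns a real parameter of this kind by trying random values and observing noisy penalties. In [1], a CALA is given which draws its actions from a Gaussian distribution and makes two observations per iteration. In [2], Beigy and Meybodi introduce a CALA which makes only one, and they build a call admission algorithm on it. Their main result, Theorem 1 of [2], asserts that the mean of this automaton converges to the optimal action with probability 1.

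The automaton is a stochastic approximation scheme of the Kiefer–Wolfowitz type [3], and there are two classical approaches to its convergence. In the *supermartingale approach*, the squared error is turned into a supermartingale. This approach is due to Gladyshev [4] and is the one followed in [2]. Its usual modern form relies on the theorem of Robbins and Siegmund [5], as in [6]. In the *pathwise approach*, due to Blum [7], a noise series is shown to converge and each sample path is then examined separately. In [8], Derman and Sacks prove Dvoretzky's general theorem in this way, by iterating an inequality for real sequences. Their proof was chosen for formalization in [9] for its brevity, and it is followed again in [10].

In this paper, we prove the convergence theorem of [2] by a shorter pathwise argument. We assume, as the proof in [2] does, that the penalty function has two bounded derivatives and slopes strictly toward its minimum, and that $\sum\sigma_n^3=\infty$ and $\sum\sigma_n^4<\infty$. The reinforcement lies in $[0,1]$, and a corollary covers unbounded reinforcement whose variance grows at most quadratically. The first step, convergence of the noise series, is Blum's. We then add the tail of that series to the iterate, a known device related to the perturbed state method [11]. Our contribution is to observe that the shifted sequence is eventually *monotone* on any path where convergence fails. This observation replaces the separate arguments for the boundedness of the iterates and the existence of their limit.

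Section 2 describes the automaton and the assumptions, and Section 3 contains the proof. Section 4 compares it with earlier proofs, and Section 5 gives the conclusions. Two complementary results, which the main proof does not use, are proved in the appendices.

## 2. The continuous action-set learning automaton

The automaton has a learning rate $a>0$, an initial mean $\mu_0\in\mathbb R$ and a deterministic sequence of standard deviations $\sigma_n$. At iteration $n$, it draws a standard Gaussian variable $z_n$, independent of the past, and applies the action $\alpha_n=\mu_n+\sigma_nz_n$. The environment returns a reinforcement signal $\beta_n\in[0,1]$. Given the past and $z_n$, the distribution of $\beta_n$ depends only on $\alpha_n$. Its mean is $M(\alpha_n)$, where $M$ is called the *penalty function*. The updating rule is

$$
\mu_{n+1}=\mu_n-a\beta_n\sigma_n(\alpha_n-\mu_n)=\mu_n-a\sigma_n^2\beta_nz_n. \tag{1}
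$$

We write $E_n$ for the conditional expectation given everything before the draw of $z_n$. The assumptions are numbered as in [2].

**Assumption 1.** $\sigma_n\ge0$, $\ \sum_n\sigma_n^3=\infty$ and $\sum_n\sigma_n^4<\infty$.

In particular, $\sigma_n\to0$.

**Assumption 2.** The function $M$ has a unique global minimizer $\mu^*$ and is twice differentiable. With $R=M'$, there are constants such that $|M|\le\mathcal M$, $|R|\le\mathcal R$ and $|M''|\le\mathcal S$.

In [2], the number of minima in a compact set is also required to be finite. We do not use this requirement.

**Assumption 3.** $(\alpha-\mu^*)R(\alpha)>0$ for all $\alpha\ne\mu^*$.

This assumption needs a comment. The formula printed in [2] is

$$
\sup_{\epsilon\le|\alpha-\mu^*|\le1/\epsilon}(\alpha-\mu^*)R(\alpha)>0\quad\text{for some }\epsilon>0. \tag{2}
$$

The proof in [2], however, uses the sign condition stated above. It discards the drift term in (B.14), and just before (B.19) it cites Assumption 3 for the positivity of $(\mu_j-\mu^*)R(\mu_j)$. Since $R$ is continuous, the sign condition is equivalent to (2) with "inf" in place of "sup" and with every $\epsilon\in(0,1)$, which is the classical condition of [4]. The following property, proved in Appendix A, shows that (2) cannot be taken literally.

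**Property 1.** *Let $\beta_n\in[0,1]$, let Assumptions 1 and 2 hold, and suppose that $(c-\mu^*)R(c)<0$ for some $c$. If $\mu_0=c$ and $a$ is small enough, then $\mathrm{Prob}[\mu_n\to\mu^*]\le1/2$.*

For example, take $M(\alpha)=\alpha^2/(1+\alpha^4)$ and the noiseless signal $\beta_n=M(\alpha_n)$. The only minimum, local or global, is at $0$, and $R(\alpha)=2\alpha(1-\alpha^4)/(1+\alpha^4)^2$. This environment satisfies all the conditions printed in [2], including (2) with $\epsilon=1/2$. But $R(2)<0$, so convergence with probability 1 fails for $\mu_0=2$ and small $a$.

**Assumption 4.** For some constant $K_1$, the variance of the reinforcement at any action $\alpha$ is at most $K_1[1+(\alpha-\mu^*)^2]$.

This holds automatically when $\beta_n\in[0,1]$. It matters only in Corollary 1.

We use one textbook result on martingales [12, Chapter VII]. If $d_n$ are martingale differences with $\sum_nE[d_n^2]<\infty$, then $\sum_nd_n$ converges with probability 1. Moreover, for $t>0$,

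$$
\mathrm{Prob}\Big[\sup_n\Big|\sum_{k\le n}d_k\Big|>t\Big]\le t^{-2}\sum_nE[d_n^2]. \tag{3}
$$

Inequality (3) is needed only for Property 1.

## 3. A short proof of convergence

In this section, we state and prove the convergence theorem. The idea is as follows. Rule (1) is a gradient step plus an error, and the errors form a convergent series. If all the future errors are added to $\mu_n$ in advance, the resulting sequence moves by gradient steps alone. At late times, such a sequence can be far to the right of $\mu^*$ only if it was at least as far to the right one step earlier.

**Theorem 1.** *Let $\beta_n\in[0,1]$ and let Assumptions 1–3 hold. Then, for every $a>0$ and every $\mu_0\in\mathbb R$, the sequence defined by (1) converges to $\mu^*$ with probability 1.*

**Proof.** By translation, we may take $\mu^*=0$. Write (1) as

$$
\mu_{n+1}=\mu_n-a\sigma_n^3R(\mu_n)+w_n,\qquad w_n=a\sigma_n^2\big[\sigma_nR(\mu_n)-\beta_nz_n\big]. \tag{4}
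$$

*Step 1: the series $\sum w_n$ converges.* We have $E_n[\beta_nz_n]=E_n[M(\alpha_n)z_n]$, and $E[z_n]=0$, $E[z_n^2]=1$, $E|z_n|^3<2$. Therefore

$$
|E_nw_n|=a\sigma_n^2\,\Big|E_n\Big[z_n\big\{M(\alpha_n)-M(\mu_n)-\sigma_nz_nR(\mu_n)\big\}\Big]\Big|\le a\mathcal S\sigma_n^4, \tag{5}
$$

because Taylor's formula bounds the absolute value of the expression in braces by $\mathcal S\sigma_n^2z_n^2/2$. The martingale differences $d_n=w_n-E_nw_n$ satisfy

$$
E[d_n^2]\le a^2\sigma_n^4\,E[\beta_n^2z_n^2]\le a^2\sigma_n^4. \tag{6}
$$

Since $\sum\sigma_n^4<\infty$, both $\sum E_nw_n$ and $\sum d_n$ converge with probability 1, and hence so does $\sum w_n$.

*Step 2: backward induction.* Fix a sample path on which $\sum w_n$ converges, and put $x_n=\mu_n+\sum_{k\ge n}w_k$. By (4),

$$
x_{n+1}=x_n-a\sigma_n^3R(\mu_n). \tag{7}
$$

Since $x_n-\mu_n\to0$, $\sigma_n\to0$ and $R$ is bounded, we also have $x_{n+1}-\mu_n\to0$.

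Suppose that, for some $\epsilon>0$, we have $x_n>\epsilon$ infinitely often. Choose $N$ such that $|x_{n+1}-\mu_n|<\epsilon$ for all $n\ge N$. For these $n$, Assumption 3 and (7) give

$$
x_{n+1}>\epsilon\quad\Longrightarrow\quad\mu_n>0\quad\Longrightarrow\quad x_n\ge x_{n+1}>\epsilon. \tag{8}
$$

Applying (8) backward from arbitrarily late indices, we obtain

$$
x_N\ge x_{N+1}\ge x_{N+2}\ge\cdots>\epsilon .
$$

Thus $x_n$, and with it $\mu_n$, has a finite limit $L\ge\epsilon$. Then $R(\mu_n)\to R(L)>0$, so (7) and $\sum\sigma_n^3=\infty$ force $x_n\to-\infty$, a contradiction.

Hence $\limsup x_n\le0$. The same argument with the signs reversed gives $\liminf x_n\ge0$. Therefore $x_n\to0$, and so $\mu_n\to0$. $\square$

Theorem 1 covers the whole model of [2], in which the reinforcement lies in $[0,1]$. Assumption 4 also makes sense for unbounded signals, and the result remains true for them.

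**Corollary 1.** *Let the reinforcement be real-valued, not necessarily bounded, and let Assumptions 1–4 hold. Then, for every $a>0$ and every $\mu_0\in\mathbb R$, we have $\mu_n\to\mu^*$ with probability 1.*

The range of $\beta_n$ was used only to bound $E[\beta_n^2z_n^2]$ in (6). Appendix B supplies the replacement bound.

## 4. Comparison with earlier proofs

In this section, we compare the above proof with the proof in [2] and with the shortest proofs we know how to obtain from the general theory. All of them begin by estimating the mean step, as in (5). Table 1 lists what each must do afterwards.

**Table 1.** Work remaining after the estimate of the mean step

| Proof | Probabilistic tools | Further steps |
|---|---|---|
| Beigy and Meybodi [2] | Supermartingale convergence | Prove a second-moment lemma; expand the squared error; build a supermartingale from infinite products; sum the drift inequalities; pass to a subsequence; identify the limit |
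| Through Robbins and Siegmund [5] | Almost-supermartingale theorem | Expand the squared error; absorb the bias into a multiplicative term; identify the limit |
| Following Blum [7] | Square-summable martingale series | Exclude infinite limits; exclude oscillation by studying crossings of an interval; identify the limit |
| Through Derman and Sacks [8] | Square-summable martingale series; Chebyshev and Borel–Cantelli | Construct auxiliary sequences; verify Dvoretzky's inequality; prove a lemma on recursive inequalities |
| Section 3 | Square-summable martingale series | Shift by the tail; apply (8); identify the limit |

The second route is also brief if the theorem of [5] is taken for granted. That theorem, however, supplies the boundedness of the iterates, the convergence of the squared error and the summability of the drift, and its own proof contains the supermartingale construction. The result cited in Section 3 concerns only the noise, and every statement about the iterates is proved directly. The general theorems apply to more problems than ours does. Step 2 uses the order of the real line and the boundedness and continuity of $R$, all of which are available in [2].

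Estimate (5) also repairs a step of the original proof. Lemma 1 of [2] states that $E_n[\beta_nz_n]=\sigma_nR(\mu_n)$ exactly. But the intermediate point in Taylor's formula depends on $z_n$, so the remainder need not average to zero. For $M(\alpha)=1-e^{-\alpha^2/2}$, a Gaussian integration gives

$$
E_n[\beta_nz_n]=\frac{\sigma_n\mu_n}{(1+\sigma_n^2)^{3/2}}\exp\Big(-\frac{\mu_n^2}{2(1+\sigma_n^2)}\Big),
$$

whereas $\sigma_nR(\mu_n)=\sigma_n\mu_ne^{-\mu_n^2/2}$. By (5), the resulting errors in the update are summable.

## 5. Conclusions

In this paper, the convergence theorem for the automaton of Beigy and Meybodi was proved under the assumptions that their proof uses. Once the tail of the error series is added to the mean, a failure of convergence makes the sequence eventually monotone, and the divergence of $\sum\sigma_n^3$ rules this out. It was also shown that the printed condition (2) cannot replace the sign condition. The results concern rule (1) in a stationary environment. The projected rule used for call admission in [2] was not analyzed.

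## Appendix A

In this appendix, we show that the automaton can be held back by a slope of the wrong sign.

**Proof (Property 1).** By translation and reflection, we may assume that $\mu^*=0<c$ and $R(c)<0$. Choose $\delta\in(0,c)$ such that $R<0$ on $[c-2\delta,c+2\delta]$. Let $s=\sum_n\sigma_n^4$, and take $a$ so small that

$$
a\mathcal Ss<\frac\delta2,\qquad\frac{4a^2s}{\delta^2}\le\frac12,\qquad a\mathcal R\sup_n\sigma_n^3<\delta. \tag{A.1}
$$

Put $W_n=\sum_{k<n}w_k$. Estimates (5) and (6) do not use Assumption 3. Together with (3) for $t=\delta/2$, they show that with probability at least $1/2$ we have $|W_n|<\delta$ for all $n$.

On this event, let $v_n=\mu_n-W_n$. Then $v_0=c$ and $v_{n+1}=v_n-a\sigma_n^3R(\mu_n)$. If $v_n\ge c+\delta$, then $v_{n+1}>c$ by (A.1). If $c\le v_n<c+\delta$, then $|\mu_n-c|<2\delta$, so $R(\mu_n)<0$ and $v_{n+1}\ge v_n$. By induction, $v_n\ge c$ for all $n$. Hence $\mu_n>c-\delta>0$ for all $n$. $\square$

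## Appendix B

In this appendix, we remove the restriction $\beta_n\in[0,1]$.

**Proof (Corollary 1).** Take $\mu^*=0$. By Assumptions 2 and 4 and the identity $E_n[\alpha_n^2z_n^2]=\mu_n^2+3\sigma_n^2$, there is a constant $K$ such that

$$
E_n[\beta_n^2z_n^2]\le\mathcal M^2+K_1(1+\mu_n^2+3\sigma_n^2)\le K(1+\mu_n^2). \tag{B.1}
$$

By induction, every $\mu_n$ and $\beta_nz_n$ is square integrable, and (5) holds as before. Using (1), (4), (5), $\mu_nR(\mu_n)\ge0$ and $2|\mu_n|\le1+\mu_n^2$, we obtain

$$
\begin{aligned}
E_n[1+\mu_{n+1}^2]&=1+\mu_n^2-2a\sigma_n^3\mu_nR(\mu_n)+2\mu_nE_nw_n+a^2\sigma_n^4E_n[\beta_n^2z_n^2]\\
&\le(1+C\sigma_n^4)(1+\mu_n^2),
\end{aligned}
$$

where $C=a\mathcal S+a^2K$. Hence $E[1+\mu_n^2]\le(1+\mu_0^2)\exp\big(C\sum_k\sigma_k^4\big)$ for all $n$. By (B.1), $\sup_nE[\beta_n^2z_n^2]<\infty$. Thus (6) holds up to a constant factor, and the rest of the proof of Theorem 1 applies unchanged. $\square$
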